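# What Can the Best Detector Keep? Approximating the Minimax AUC and an Optimal Attack in Quasi-Polynomial Time for Mixtures of Weakly Dependent Relations

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a manipulable graph is worth using depends on the largest AUC that any detector keeps when every fraudulent node edits its relations within a budget $B$. This number, $A^\star(B)$, is the value of a game whose size is exponential in the number of relations. We approximate it in quasi-polynomial time from clean samples and given costs. We assume that relations have finitely many states, that costs add across relations, and that edits affect only the node that makes them. Each class must be a mixture of separately sampled groups, within which relations are independent or weakly dependent. Signal strength and the cost matrix of each relation are unrestricted. The algorithm returns a number between $A^\star((1+\varepsilon)B)-\varepsilon$ and $A^\star(B)+\varepsilon$. It also returns one attack, with per-node budget $(1+\varepsilon)B$, that holds every detector to AUC at most $A^\star(B)+\varepsilon$ without querying it. Up to the same tolerances, this tells a platform how much its graph adds and which relation to harden. The running-time exponent must grow with the dependence. We do not obtain an efficiently evaluable optimal detector.

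## 1 Introduction

Fraud detectors draw evidence from many relations at once, and fraudsters respond by editing those relations (Zügner et al., 2018; Dou et al., 2020). Dongmo & Fokam Ninyim (2026) put a separate price on each relation and action, and ask when the graph should be abandoned and which relation should be hardened. For linear scores they give an exact attack and, in a block model, a bound on the abandonment budget. For nonlinear scores they obtain brackets, 17 of 20 of which are loose for clean-trained models. Their hardening rule is right in 15 of 16 linear cases but in only 2 of 5 cases with trees.

The failure of one detector does not show that the graph is worthless, since another detector might survive the same budget. Both decisions should therefore rest on the best worst-case performance over *all* detectors. This quantity is an optimal transport value (Huber & Strassen, 1973; Bhagoji et al., 2019; Pydi & Jog, 2020), but the transport problem has exponentially many variables.

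Solving it on a sample does not help. Let both classes be uniform on $R$ bits, and let a node afford $R/4$ flips. Unless the sample is exponentially large, with high probability no sampled fraud node can reach a sampled benign node. The sample then reports AUC $1$, while the truth is $1/2$. We ask whether the true value can be computed when relations are many.

**Contributions.** The main result, Theorem 1, has two parts. Both hold for mixtures of groups with weakly dependent relations, up to an error $\varepsilon$ in AUC and a factor $1+\varepsilon$ in budget.

**(i) The minimax AUC can be approximated in quasi-polynomial time.** The budget binds every node separately, and the two classes may be arbitrarily far apart. We know of no earlier subexponential algorithm, even for two product distributions with general costs. Corollary 1 applies the result to abandonment and hardening.

**(ii) One computable attack is nearly optimal against all detectors.** It is built from clean data, edits one relation at a time, and runs in quasi-polynomial time.

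**Tools.** We reroute an optimal attack so that its half-finished states are rarely over-represented by more than a polynomial factor (Proposition 2). A little noise then lets functions of low degree describe the attack (Lemma 2), and a linear program finds such a description (Section 4).

## 2 Problem Setup

A node is described by $x=(x_1,\dots,x_R)\in\mathcal X=\prod_r\mathcal X_r$, where each $\mathcal X_r$ is finite. We call each coordinate a relation. It may be a summary of one neighborhood, an entity attribute, a single candidate edge, or the node's own features.

Changing relation $r$ from $a$ to $a'$ costs $c_r(a,a')\in[0,\infty]$, with $c_r(a,a)=0$. The total cost is $c(x,z)=\sum_rc_r(x_r,z_r)$. We require neither symmetry nor a triangle inequality. For a candidate edge, $c_r(0,1)$ and $c_r(1,0)$ are the injection and deletion prices.

Fraudulent nodes have law $P$ and benign nodes have law $Q$. An *attack with budget $B$* is a Markov kernel $K$ that moves each $x$ only to points $z$ with $c(x,z)\le B$. Its output law is $PK$. Benign nodes are unaffected, as in the target-side model of Dongmo & Fokam Ninyim (2026).

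**Definition 1 (Minimax AUC).** A detector is any function $s:\mathcal X\to\mathbb R$. For independent $Z\sim PK$ and $Z'\sim Q$, put
$$\mathrm{AUC}(s;K)=\Pr[s(Z)>s(Z')]+\tfrac12\Pr[s(Z)=s(Z')],\qquad A^\star(B)=\max_s\min_K\mathrm{AUC}(s;K),$$
where $K$ ranges over attacks with budget $B$.

**Definition 2 (Groups and dependence).** The *dependence* of the law of $X$ is $\sum_rI(X_r;X_{-r})$, where $I$ is mutual information. We assume that
$$P=\sum_g\alpha_gP_g,\qquad Q=\sum_h\beta_hQ_h,$$
and that every *group* $P_g$ and $Q_h$ has dependence at most $\kappa$. The size $N$ of the instance is $\sum_r|\mathcal X_r|$ plus the number of groups.

Relations that are independent given the label have $\kappa=0$. So does every latent-class model, for example one with degree groups or with a population that is isolated on some relations. Relations may be strongly correlated through the group, which the detector does not observe.

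Logarithms are natural. We write $\|\cdot\|$ for the sum of absolute values and $\|\cdot\|_{p,\sigma}$ for the $L^p(\sigma)$ norm. A function has *degree $d$* if it is a sum of functions of at most $d$ coordinates each.

## 3 Theory

**Levels of guarantee.** All statements are non-asymptotic and hold within the model of Section 2. The algorithm is randomized, and its guarantees hold with the stated probability. Proofs are in Appendix A.

### 3.1 The value of the game and a universal attack

**Theorem 1 (Minimax AUC and universal attack).** There is an algorithm that receives the costs, $B>0$, $\varepsilon\in(0,1)$, the bound $\kappa$, the group weights, and independent samples from each group. It runs in time
$$N^{O((\kappa+\log N)^2/\varepsilon^4)}$$
and, with probability at least $0.9$, returns:

(a) a number $\hat A$ with $A^\star((1+\varepsilon)B)-\varepsilon\le\hat A\le A^\star(B)+\varepsilon$;

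(b) an attack $\hat K$ with budget $(1+\varepsilon)B$, executable within the same time bound, such that $\mathrm{AUC}(s;\hat K)\le A^\star(B)+\varepsilon$ for every detector $s$.

The time is quasi-polynomial whenever $\kappa$ and $1/\varepsilon$ are polylogarithmic in $N$. Part (b) then limits what a platform can gain by keeping its detector secret or by making its weak points hard to find. The same proof handles classification error under any class prior in place of $1-\mathrm{AUC}$.

**Corollary 1 (Abandonment and hardening).** Under the assumptions of Theorem 1, each of the following can be done with probability at least $0.9$.

(a) Let $A_{\rm free}$ be the best AUC of a detector that sees only the node's own features, a coordinate that cannot be edited. In the time of Theorem 1, one can compute a number between $A^\star((1+\varepsilon)B)-A_{\rm free}-2\varepsilon$ and $A^\star(B)-A_{\rm free}+2\varepsilon$.

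(b) Given $m\ge2$ cost profiles, $O(m\log m)$ runs find a profile $\hat c$ with
$$A^\star_{\hat c}(B)\ge\max_cA^\star_c((1+\varepsilon)B)-2\varepsilon.$$

Taking one profile per hardened relation answers the hardening question for a platform that deploys the best detector afterwards. Some restriction on dependence is needed for any such result.

**Proposition 1 (The exponent must grow with $\kappa$).** Let $R\ge2$, let every relation have the same even number $n$ of states, and let each class be one group with dependence at most $R\log2$. Even when no edit is possible, estimating $A^\star$ within $0.1$ with probability $2/3$ requires at least $\sqrt{n^R/3}$ samples in the worst case.

For fixed $\kappa=R\log2$ and growing $n$, this is $N^{\Omega(\kappa)}$.

### 3.2 From detectors to confusion

For functions $\mu$ and $q\ge0$ on a finite set, define the *confusion*
$$\Gamma(\mu,q)=\tfrac12\sum_{z,z'}\min\{\mu(z)q(z'),\ \mu(z')q(z)\}.$$
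The next lemma removes the detector from the problem. Its first part is a finite case of the least-favorable-distribution principle of Huber & Strassen (1973).

**Lemma 1 (Confusion).**

(a) For every attack, $\max_s\mathrm{AUC}(s;K)=1-\Gamma(PK,Q)$. Moreover, $A^\star(B)=1-\max_K\Gamma(PK,Q)$.

(b) $\Gamma$ is concave and nondecreasing in $\mu$. In the norm $\|\cdot\|$, it is $\|q\|$-Lipschitz in $\mu$ and $\|\mu\|$-Lipschitz in $q$.

(c) Applying one Markov kernel to both arguments cannot decrease $\Gamma$.

(d) If $\mu\ge0$ and $\|\mu\|\le1$, setting $\mu$ to zero on a set $E$ lowers $\Gamma$ by at most $q(E)$.

### 3.3 Half-finished attacks

Suppose an attack turns $X$ into $Z$ and spends an integer amount $k_r(X_r,Z_r)\ge0$ on relation $r$. After it has edited the relations in a set $S$, its state is
$$U_S=\Big(Z_S,\ X_{S^c},\ \sum_{r\in S}k_r(X_r,Z_r)\Big).$$

This state can be very concentrated even when $X$ and $Z$ are not. If the attack swaps the two halves of a uniform bit string, then halfway through the halves are equal, an event of probability $2^{-R/2}$ under the uniform law. Such concentration can always be removed without changing the law of the output or of the spending.

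**Proposition 2 (Rerouting under a hard budget).** Let $\lambda$ and $\nu$ be product laws with full support. Suppose that the laws of $X$ and $Z$ are pointwise at most $M\lambda$ and $M\nu$, and that $\sum_rk_r(X_r,Z_r)\le L$ almost surely, for an integer $L$.

Then $(X,Z)$ can be recoupled, keeping the laws of $X$, of $U_{[R]}$, and of every $(X_r,Z_r)$, so that for all $S\subseteq[R]$ and $t>0$,
$$\Pr\Big[p_S(U_S)>t^3M^2(L+1)\,\nu(Z_S)\,\lambda(X_{S^c})\Big]\le\frac3t,$$
where $p_S$ is the mass function of $U_S$.

The bound does not depend on the number of relations. Its polynomial tail allows a union bound over all $R$ stages of the attack.

### 3.4 Smoothing and learning

Noise must consist of affordable edits, so in general it cannot be drawn from the reference product laws. The next lemma allows it to come from other laws with controlled relative entropy.

**Lemma 2 (Smoothing).** Let $\sigma$ be a product law with full support, and let $0<\eta\le1/2$. Let the laws $\sigma'_r$ satisfy $\eta\sum_r\mathrm{KL}(\sigma'_r\|\sigma_r)\le1/8$. Let $T$ be the operator on $\sigma$-densities that independently redraws each coordinate $r$ from $\sigma'_r$ with probability $\eta$. For every $f$ and every integer $d\ge1$, some function $\tilde f$ of degree $2d$ satisfies
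$$\|Tf-\tilde f\|_{1,\sigma}\le4e^{-\eta d/2}\|f\|_{2,\sigma}.$$

**Lemma 3 (Learning a group).** Let $P^\circ$ have dependence at most $\kappa$, and let $\delta\in(0,1)$. From samples, in time $N^{O((1+\kappa)/\delta^4)}$, one can compute a product law $\nu$ with all $\nu_r(a)\ge1/(201N^2)$, and a positive mass function $p$ such that $p/\nu$ has degree $O((1+\kappa)/\delta^4)$. With probability at least $1-1/(100N)$:

(a) $\|p-P^\circ\|\le\delta$;

(b) $P^\circ\{x:P^\circ(x)>e^{(\kappa+2)/\delta}\nu(x)\}\le\delta$;

(c) for every $\eta$, redrawing each coordinate from $\nu_r$ with probability $\eta$ moves $P^\circ$ by at most $\sqrt{8\eta(\kappa+1)}$ in $\|\cdot\|$.

## 4 Computing with Low-Degree Flows

Put $\delta=\varepsilon/20$, $u=\varepsilon B/(2R)$, and $L=\lfloor B/u\rfloor$. Spending is counted in units of $u$.

**(1) Learn the groups.** Lemma 3 gives a product law $\lambda_g$ and an estimate $p_g$ for each $P_g$, and likewise $\nu_h$ and $q_h$ for each $Q_h$. Put $p=\sum_g\alpha_gp_g$ and $q=\sum_h\beta_hq_h$. In this section we assume that the conclusions of the lemma hold for every group.

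**(2) Describe attacks as flows.** For each pair $(g,h)$ take layers $0,\dots,R$, each a copy of $\mathcal X\times\{0,\dots,L\}$. A *move* at step $r$ is a tuple $e=(a,a',b,b')$ with $c_r(a,a')\le B$ and $0\le b\le b'\le L$. It changes relation $r$ from $a$ to $a'$ and the recorded spending from $b$ to $b'$. Its *overdraft* is the cost that the record does not cover:
$$o_r(e)=\big(c_r(a,a')-u(b'-b+1)\big)_+ .$$

A *flow* assigns a real number $\varphi^{gh}_r(y,e)$ to each move and each value $y$ of the other relations. This number is the mass sent from $((y,a),b)$ in layer $r-1$ to $((y,a'),b')$ in layer $r$.

Let $\mathrm{out}^{gh}_r$ be the mass leaving each state of layer $r-1$, and let $\mathrm{in}^{gh}_r$ be the mass entering each state of layer $r$. The sources and the output of the flow are
$$\mathrm{src}^g(x)=\sum_{h,b}\mathrm{out}^{gh}_1(x,b),\qquad \mu_\varphi(z)=\sum_{g,h,b}\mathrm{in}^{gh}_R(z,b).$$
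We charge a flow for negative mass, for failures of conservation, for excess at the source, and for overdrafts:
$$\Delta(\varphi)=2\|\varphi_-\|+\sum_{g,h}\sum_{r=1}^{R-1}\|\mathrm{out}^{gh}_{r+1}-\mathrm{in}^{gh}_r\|+\sum_g\|(\mathrm{src}^g-\alpha_gp_g)_+\|+\frac2{\varepsilon B}\|o\,\varphi_+\|.$$
The objective $J(\varphi)=\Gamma(\mu_\varphi,q)-\Delta(\varphi)$ is concave.

**Proposition 3 (Every flow gives an attack).** Every flow $\varphi$ yields an attack $K$ with budget $(1+\varepsilon)B$ and $\Gamma(PK,Q)\ge J(\varphi)-2\delta$. Executing it takes $\mathrm{poly}(N/\varepsilon)$ evaluations of $\varphi$ and of the $p_g$.

**(3) Restrict to low degree.** At step $r$, earlier relations should look benign and later ones still look fraudulent. We therefore measure the flow against the product law
$$\sigma^{gh}_r=\prod_{j<r}\nu_{h,j}\prod_{j>r}\lambda_{g,j}.$$
A flow has *degree $D$* if every function $\varphi^{gh}_r(\cdot,e)/\sigma^{gh}_r$ does.

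**Proposition 4 (Low degree suffices).** For some explicit $D=O((\kappa+\log N)^2/\delta^4)$, there is a flow of degree $D$ with all $\|\varphi^{gh}_r(\cdot,e)\|\le2$ and
$$J(\varphi)\ge1-A^\star(B)-13\delta.$$

**(4) Solve one linear program.** A flow of degree $D$ has $N^{O(D)}$ coefficients. The algorithm replaces the sums in $J$ by sample averages and maximizes the result over bounded coefficients. It returns one minus the optimal value, together with the attack of Proposition 3.

## 5 Related Work

**Priced attacks on graphs.** We take the cost model and both questions from Dongmo & Fokam Ninyim (2026). Their attacks and certificates, like those of Zügner et al. (2018) and Bojchevski & Günnemann (2019), evaluate a given detector. Theorem 1 evaluates the best one.

**Optimal adversarial risk.** Bhagoji et al. (2019) and Pydi & Jog (2020) express the optimal risk through transport, and evaluate it for special families and for empirical measures. Barni & Tondi (2013) and Yu (2023) obtain asymptotics for identically distributed coordinates. Exact computation is #P-hard already for the total variation distance between product laws (Bhattacharyya et al., 2023), which is the case with no edits.

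**Efficient attacks.** Etesami et al. (2020) give polynomial-time attacks on product spaces that query the classifier and match general concentration bounds. Our attack is slower, but it makes no queries and is nearly optimal for the given instance. Garg et al. (2020) construct tasks on which cryptographic hardness helps the defender.

**Techniques.** Auricchio et al. (2018) write transport with separable costs as a layered flow, whose size is exponential in the dimension. The gluing step in Proposition 2 is the standard proof that Schrödinger bridges are Markov (Léonard, 2014). The proposition is related to discrete displacement convexity, which controls the entropy of intermediate laws on particular graphs and their products (Ollivier & Villani, 2012; Gozlan et al., 2014; Samson, 2022). The idea of pairing a partial edit with its complement appears in Ollivier & Villani. Low-degree approximation through noise comes from learning theory (Klivans et al., 2004). Lemma 3 combines sum-of-squares densities (Marteau-Ferey et al., 2020) with the analysis of maximum likelihood over convex classes (van de Geer, 2000).

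## 6 Conclusion and Limitations

For mixtures of weakly dependent relations, clean samples and prices suffice to approximate in quasi-polynomial time what the best detector keeps under attack. The same computation produces an attack that nearly enforces this value against every detector.

**Limitations.** The algorithm certifies that a good detector exists, but it does not make that detector efficient to evaluate. The running time is far from practical, and we report no experiments. We do not know whether polynomial time is possible in this generality, or whether the budget slack can be removed. Costs and groups must be supplied, state sets must be listed explicitly, and effects of one node's edits on other nodes are outside the model.

## Impact Statement

The results describe the limits of fraud detection under stated costs. They include an attack, but its running time rules out direct use. Their intended use is to guide decisions about which data to rely on and which to protect.

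## References

Auricchio, G., Bassetti, F., Gualandi, S., and Veneroni, M. Computing Kantorovich–Wasserstein distances on $d$-dimensional histograms using $(d+1)$-partite graphs. *NeurIPS*, 2018.

Barni, M. and Tondi, B. The source identification game: An information-theoretic perspective. *IEEE Trans. Inf. Forensics Secur.*, 2013.

Bhagoji, A. N., Cullina, D., and Mittal, P. Lower bounds on adversarial robustness from optimal transport. *NeurIPS*, 2019.

Bhattacharyya, A., Gayen, S., Meel, K. S., Myrisiotis, D., Pavan, A., and Vinodchandran, N. V. On approximating total variation distance. *IJCAI*, 2023.

Bojchevski, A. and Günnemann, S. Certifiable robustness to graph perturbations. *NeurIPS*, 2019.

Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.

Dongmo, V. and Fokam Ninyim, A. M. When is a relation worth trusting? Manipulation costs, exposure, and the trust trap in multi-relational graph learning. arXiv:2610.37239, 2026.

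Dou, Y., Liu, Z., Sun, L., Deng, Y., Peng, H., and Yu, P. S. Enhancing graph neural network-based fraud detectors against camouflaged fraudsters. *CIKM*, 2020.

Etesami, O., Mahloujifar, S., and Mahmoody, M. Computational concentration of measure: Optimal bounds, reductions, and more. *SODA*, 2020.

Garg, S., Jha, S., Mahloujifar, S., and Mahmoody, M. Adversarially robust learning could leverage computational hardness. *ALT*, 2020.

Gozlan, N., Roberto, C., Samson, P.-M., and Tetali, P. Displacement convexity of entropy and related inequalities on graphs. *Probab. Theory Relat. Fields*, 2014.

Huber, P. J. and Strassen, V. Minimax tests and the Neyman–Pearson lemma for capacities. *Ann. Statist.*, 1973.

Klivans, A., O'Donnell, R., and Servedio, R. Learning intersections and thresholds of halfspaces. *J. Comput. Syst. Sci.*, 2004.

Léonard, C. A survey of the Schrödinger problem and some of its connections with optimal transport. *Discrete Contin. Dyn. Syst.*, 2014.

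Marteau-Ferey, U., Bach, F., and Rudi, A. Non-parametric models for non-negative functions. *NeurIPS*, 2020.

Ollivier, Y. and Villani, C. A curved Brunn–Minkowski inequality on the discrete hypercube. *SIAM J. Discrete Math.*, 2012.

Pydi, M. S. and Jog, V. Adversarial risk via optimal transport and optimal couplings. *ICML*, 2020.

Samson, P.-M. Entropic curvature on graphs along Schrödinger bridges at zero temperature. *Probab. Theory Relat. Fields*, 2022.

van de Geer, S. *Empirical Processes in M-Estimation*. Cambridge University Press, 2000.

Yu, L. Asymptotics for Strassen's optimal transport problem. *Ann. Inst. H. Poincaré Probab. Statist.*, 2023.

Zügner, D., Akbarnejad, A., and Günnemann, S. Adversarial attacks on neural networks for graph data. *KDD*, 2018.

## A Proofs

**Low-degree functions.** Under a product law $\sigma$, every $f$ has an orthogonal decomposition $f=\sum_jf_j$ by degree, and $\sum_r\mathbb E\,\mathrm{Var}_r f=\sum_jj\|f_j\|_{2,\sigma}^2$. Here a subscript $r$ means that only coordinate $r$ is integrated.

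Suppose all coordinate probabilities are at least $N^{-O(1)}$. The functions of degree $d$ then have an orthonormal product basis with at most $(N+1)^d$ elements, each bounded by $N^{O(d)}$. Hence $\|f\|_\infty\le N^{O(d)}\|f\|_{2,\sigma}$ for such $f$. Since $\|f\|_{2,\sigma}^2\le\|f\|_\infty\|f\|_{1,\sigma}$, also
$$\|f\|_\infty\le N^{O(d)}\|f\|_{1,\sigma}.\tag{1}$$

**Proof of Lemma 1.** (a) Put $\mu=PK$. An unordered pair $z\ne z'$ contributes to $1-\mathrm{AUC}(s;K)$ either $\mu(z)q(z')$, or $\mu(z')q(z)$, or their average, where $q=Q$. Ranking by $\mu/q$ selects the minimum for every pair. The diagonal contributes $\frac12\sum_z\mu(z)q(z)$. This proves the first claim, and it gives $A^\star(B)\le1-\max_K\Gamma(PK,Q)$.

For the converse, first let $Q$ have full support. Choose $K$ to minimize $\sum_z(PK)(z)^2/Q(z)$, and put $s=PK/Q$. By first-order optimality, $K$ moves $P$-almost every $x$ to a point of lowest score within its budget. So $K$ is a worst attack against $s$, and $A^\star(B)\ge1-\Gamma(PK,Q)$. Both sides of the claimed identity are continuous in $Q$, which removes the support condition.

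(b) Each summand is a minimum of two nondecreasing linear functions of $\mu$. The Lipschitz bounds follow from $|\min(a,b)-\min(a',b')|\le|a-a'|+|b-b'|$.

(c) Expand both products through the kernel and use $\min(\sum_ia_i,\sum_ib_i)\ge\sum_i\min(a_i,b_i)$.

(d) The pairs that meet $E$ contribute at most $\sum_{z\in E}\sum_{z'}\mu(z')q(z)\le q(E)$. $\square$

**Proof of Proposition 2.** Among the laws of $(X,Z)$ with the prescribed marginals, choose one of maximum entropy. Fix $S$, and put $T=S^c$ and $U=U_{[R]}$.

We claim that $X_S$ and $Z_T$ are independent given $U_S$. The pair $(X,Z)$ is equivalent to the triple $(X_S,U_S,Z_T)$. Make the outer entries conditionally independent, keeping the laws of $(X_S,U_S)$ and $(U_S,Z_T)$. The new triple still comes from a pair $(X,Z)$, because the only consistency condition, on the recorded spending, involves just its first two entries.

Each of $X$, $U$, and $(X_r,Z_r)$ is a function of $(X_S,U_S)$ or of $(U_S,Z_T)$, so its law is kept. The entropy strictly increases unless the independence already held. This proves the claim, for every $S$.

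Write $p[V]$ for the probability of the observed value of a variable $V$. The pair $(X_S,U_S)$ is equivalent to $(X,Z_S)$, and $(U_S,Z_T)$ is equivalent to $(U,X_T)$. The claim for $S$ and for $T$ therefore reads
$$p[X,Z]\,p[U_S]=p[X,Z_S]\,p[U,X_T],\qquad p[X,Z]\,p[U_T]=p[X,Z_T]\,p[U,X_S].$$
Multiplying these gives $p[U_S]\,p[U_T]=p[X]\,p[U]\,\Lambda_1\Lambda_2$, where
$$\Lambda_1=\frac{p[X,Z_S]\,p[X,Z_T]}{p[X]\,p[X,Z]},\qquad\Lambda_2=\frac{p[U,X_S]\,p[U,X_T]}{p[U]\,p[X,Z]}.$$

Now $\Lambda_1p[X,Z]$ is a probability mass function evaluated at $(X,Z_S,Z_T)$, and $\Lambda_2p[X,Z]$ is one evaluated at $(U,X_S,X_T)$. Both triples determine $(X,Z)$, so $\mathbb E\Lambda_1\le1$ and $\mathbb E\Lambda_2\le1$. Since spending takes at most $L+1$ values,
$$\Lambda_3=\frac{\nu(Z_T)\,\lambda(X_S)}{(L+1)\,p[U_T]}$$
also has mean at most $1$.

Finally, $p[X]\le M\lambda(X)$ and $p[U]\le M\nu(Z)$. Because $\lambda$ and $\nu$ are products,
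$$p[U_S]\le M^2(L+1)\,\Lambda_1\Lambda_2\Lambda_3\;\nu(Z_S)\,\lambda(X_T).$$
Each $\Lambda_i$ exceeds $t$ with probability at most $1/t$. $\square$

**Proof of Lemma 2.** Put $w_r=\sigma'_r/\sigma_r$, $v_r=\min(w_r,2)$, and $\ell_r=\mathrm{KL}(\sigma'_r\|\sigma_r)$. Then $\ell_r=\mathbb E[w_r\log w_r-w_r+1]$. The integrand is at least $(v_r-1)^2/4$ and at least $(w_r-2)_+/2$. Hence
$$\mathrm{Var}(v_r)\le4\ell_r,\qquad a_r:=\eta\,\mathbb E(w_r-2)_+\le2\eta\ell_r.$$

Write $T=\bigotimes_r(T'_r+T''_r)$, where
$$T'_rf=(1-\eta)f+\eta v_r\mathbb E_rf,\qquad T''_rf=\eta(w_r-2)_+\mathbb E_rf.$$
On functions of coordinate $r$, let $W_r$ fix constants and multiply mean-zero functions by $(1-\eta)^{-1/2}$. For $f=m+f'$ with $\mathbb Ef'=0$,
$$T'_rf=m(1-a_r)+(1-\eta)f'+\eta m(v_r-\mathbb Ev_r).$$
Convexity of the squared norm gives
$$\|W_rT'_rf\|_{2,\sigma}^2\le m^2+\|f'\|_{2,\sigma}^2+\tfrac{\eta}{1-\eta}m^2\,\mathrm{Var}(v_r)\le(1+8\eta\ell_r)\|f\|_{2,\sigma}^2.$$
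Operator norms multiply under tensor products, and $\prod_r(1+8\eta\ell_r)\le e$. So, after any tensor product of the $T'_r$ is applied to a function $f$ of the corresponding coordinates, the part of degree above $d$ has norm at most $e^{1/2}e^{-\eta d/2}\|f\|_{2,\sigma}$.

Now expand
$$Tf=\sum_E\Big(\prod_{r\in E}\eta(w_r-2)_+\Big)\cdot\Big(\bigotimes_{r\notin E}T'_r\Big)\mathbb E_Ef,$$
where $\mathbb E_E$ integrates the coordinates in $E$. The two factors depend on disjoint coordinates. The first has $L^1$ norm $a_E=\prod_{r\in E}a_r$, and the second has $L^1$ norm at most $\|f\|_{2,\sigma}$.

Drop the terms with $|E|>d$, and truncate the second factor of the others to degree $d$. The result has degree $2d$. Since $\sum_ra_r\le1/4$,
$$\sum_Ea_E\le e^{1/4},\qquad\sum_{|E|>d}a_E\le2^{-d}\prod_r(1+2a_r)\le2^{-d}e^{1/2}.$$
The error is at most $(e^{3/4}e^{-\eta d/2}+e^{1/2}2^{-d})\|f\|_{2,\sigma}\le4e^{-\eta d/2}\|f\|_{2,\sigma}$. $\square$

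**Proof of Lemma 3.** Draw $n=200N^2$ samples, and let $\nu_r(a)$ be proportional to one plus the count of $a$. Jensen's inequality and the bound $\mathbb E[1/(1+\mathrm{Bin}(n,\theta))]\le1/((n+1)\theta)$ give
$$\mathbb E\,\mathrm{KL}(P^\circ_r\|\nu_r)\le\log\mathbb E\sum_a\frac{P^\circ_r(a)^2}{\nu_r(a)}\le\log\frac{n+|\mathcal X_r|}{n+1}\le\frac{|\mathcal X_r|}n.$$
Except with probability $1/(200N)$, these divergences sum to at most $1$. For $f=\sqrt{P^\circ/\nu}$ we then have
$$\sum_r\mathbb E_\nu\mathrm{Ent}_r(f^2)=\sum_r\big[I(X_r;X_{-r})+\mathrm{KL}(P^\circ_r\|\nu_r)\big]\le\kappa+1.$$
We use two standard facts (Boucheron et al., 2013): $\mathrm{Ent}(f^2)\le\sum_r\mathbb E\,\mathrm{Ent}_r(f^2)$ under a product law, and $\mathrm{Var}(f)\le\mathrm{Ent}(f^2)$ for $f\ge0$. They give
$$\mathrm{KL}(P^\circ\|\nu)\le\kappa+1,\qquad\sum_jj\|f_j\|_{2,\nu}^2\le\kappa+1.\tag{2}$$

(b) Under $P^\circ$, the negative part of $\log(P^\circ/\nu)$ has mean at most $1$, so its positive part has mean at most $\kappa+2$. Apply Markov's inequality.

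(c) Let $x\sim\nu$, and let $x'$ be its noisy copy. By Cauchy–Schwarz and (2), the distance is at most
$$\mathbb E|f(x)^2-f(x')^2|\le2\Big(2\sum_j\big(1-(1-\eta)^j\big)\|f_j\|_{2,\nu}^2\Big)^{1/2}\le\sqrt{8\eta(\kappa+1)}.$$

(a) Put $\tau=\delta^2/100$ and $d_0=\lceil(\kappa+1)/\tau^2\rceil$. Let $v(x)$ list an orthonormal basis of the functions of degree $d_0$. Consider the convex class of $\nu$-densities
$$\mathcal P=\{(1-\tau)\,v^\top\Sigma v+\tau:\ \Sigma\succeq0,\ \mathrm{tr}\,\Sigma=1\}.$$
Let $\bar f$ be the truncation of $f$ to degree $d_0$, scaled to unit norm. By (2), $\langle f,\bar f\rangle^2\ge1-\tau^2$, so
$$\mathbb E_\nu|f^2-\bar f^2|\le\|f-\bar f\|_{2,\nu}\|f+\bar f\|_{2,\nu}\le2\tau.$$
Hence some $\rho^*\in\mathcal P$ satisfies $\|\rho^*\nu-P^\circ\|\le4\tau$.

Draw $N^{O(d_0)}$ fresh samples, with empirical mean $\hat{\mathbb E}$. Maximize the concave function $\hat{\mathbb E}\log\rho$ over $\mathcal P$ until the iterate $\hat\rho$ satisfies the first-order condition $\hat{\mathbb E}[\rho/\hat\rho]\le1+\tau$ for all $\rho\in\mathcal P$. All densities lie in $[\tau,N^{O(d_0)}]$, so the Frank–Wolfe method does this in time $N^{O(d_0)}$.

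By Jensen's inequality, $F=2\hat\rho/(\rho^*+\hat\rho)$ has empirical mean at least $1-\tau/2$. It takes values in $[0,2]$. Hoeffding's inequality on a net of matrices $\Sigma$ shows that its $P^\circ$-mean is at least $1-\tau$, except with probability $1/(200N)$. Replacing $P^\circ$ by $\rho^*\nu$ changes the mean by at most $4\tau$, so
$$1-5\tau\le\mathbb E_\nu[\rho^*F]=1-\tfrac12\mathbb E_\nu\frac{(\rho^*-\hat\rho)^2}{\rho^*+\hat\rho}\le1-\tfrac14\|\rho^*-\hat\rho\|_{1,\nu}^2.$$
Thus $p=\hat\rho\nu$ satisfies $\|p-P^\circ\|\le2\sqrt{5\tau}+4\tau\le\delta$. $\square$

**Proof of Proposition 3.** Replacing $\varphi$ by $\varphi_+$ cannot lower $\Gamma(\mu_\varphi,q)$. It removes the first term of $\Delta$ and raises the next two by at most $2\|\varphi_-\|$ in total. We may therefore assume $\varphi\ge0$. Put $\mathrm{in}_0=\mathrm{out}_1$, and read $0/0$ as $0$.

On input $x$, the attack plans a path as follows.

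1. Draw $g$ with probability $\alpha_gp_g(x)/p(x)$.
2. Draw $(h,b)$ with probability $\mathrm{out}^{gh}_1(x,b)/\max\{\alpha_gp_g(x),\mathrm{src}^g(x)\}$.
3. At each step $r$, draw a move $e$ that leaves the current state with probability $\varphi^{gh}_r(y,e)/\max\{\mathrm{in}^{gh}_{r-1},\mathrm{out}^{gh}_r\}$, evaluated at that state.

With the leftover probability at any stage, the attack gives up and returns $x$ unedited. It also gives up if the total overdraft exceeds $\varepsilon B/2$. Otherwise it returns the end of the path, at cost at most
$$u(L+R)+\varepsilon B/2\le(1+\varepsilon)B.$$

Let $x\sim p$. By induction, the probability $m_r$ of reaching a state of layer $r$ is at most $\mathrm{in}_r$ at that state. The total shortfall $\|\mathrm{in}_0-m_0\|$, summed over $(g,h)$, is the third term of $\Delta$. At each state of layer $r-1$, the shortfall in outgoing mass is
$$\mathrm{out}_r\Big(1-\frac{m_{r-1}}{\max\{\mathrm{in}_{r-1},\mathrm{out}_r\}}\Big)\le(\mathrm{out}_r-\mathrm{in}_{r-1})_++(\mathrm{in}_{r-1}-m_{r-1}).$$
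So the shortfall at layer $R$ is at most the sum of the second and third terms of $\Delta$.

Each move is taken with probability at most its flow. By Markov's inequality, the overdraft rule therefore loses at most the fourth term. The sub-probability law $\mu'$ of completed outputs satisfies $\mu'\le pK$ and $\|\mu_\varphi-\mu'\|\le\Delta(\varphi)$. Lemma 1(b) gives $\Gamma(pK,q)\ge J(\varphi)$. Replacing $p,q$ by $P,Q$ costs at most $2\delta$. $\square$

**Proof of Proposition 4.** Put $\Gamma^\star=1-A^\star(B)$ and
$$M_0=e^{(\kappa+2)/\delta},\qquad M_1=\frac{M_0N^2}{\delta^2},\qquad M_2=\Big(\frac{3R}\delta\Big)^3M_1^2(L+1),\qquad\eta=\frac{\delta^2}{16\log M_1}.$$
By Lemma 1(a), some attack $K$ with budget $B$ has $\Gamma(PK,Q)=\Gamma^\star$. Draw a fraud group $G$, a node $X\sim P_G$, and an output $Z\sim K(X,\cdot)$.

*Step 1: split the attack by pairs of groups.* Discard the outcomes with $(PK)(Z)>Q(Z)/\delta$. The set of such outputs has $Q$-mass at most $\delta$, so by Lemma 1(d) the confusion falls by at most $\delta$.

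On the remaining outcomes, draw a benign group $H=h$ with probability $\beta_hQ_h(Z)/Q(Z)$. Put $Q^+(h,z)=\beta_hQ_h(z)$. The sub-probability law of $(H,Z)$ is at most $Q^+/\delta$. By Lemma 1(c), its confusion with $Q^+$ is at least $\Gamma^\star-\delta$.

Next discard, in this order:

- the outcomes with $Q_H(Z)>M_0\nu_H(Z)$;
- the outcomes with $P_G(X)>M_0\lambda_G(X)$;
- the pairs $(g,h)$ whose remaining mass is below $\delta/N^2$.

Each removal lowers the confusion by at most $\delta$, by Lemma 3(b) and Lemma 1(b),(d). For each remaining pair, let $\pi^{gh}$ be the conditional law of $(X,Z)$. Its marginals are at most $M_1\lambda_g$ and $M_1\nu_h$.

*Step 2: reroute.* Apply Proposition 2 to each $\pi^{gh}$, with $k_r=\lfloor c_r/u\rfloor$ on its support. Edit the relations in the order $1,\dots,R$, so that each outcome becomes a path through the layers.

Take $t=3R/\delta$, and discard the paths for which the event in Proposition 2 occurs at one of the layers $0,\dots,R-1$. This removes at most a fraction $\delta$ of the mass. The confusion with $Q^+$ is now at least $\Gamma^\star-5\delta$. For each pair, the remaining mass at any state $((y,a),b)$ of layer $r-1$ is at most
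$$M_2\,\sigma^{gh}_r(y)\,\lambda_{g,r}(a).\tag{3}$$

*Step 3: add affordable noise.* Let $\pi^{gh}_r$ be the law of $(X_r,Z_r)$ under $\pi^{gh}$. On every path, independently for each $r$ and with probability $\eta$, replace $(X_r,Z_r)$ by a fresh draw from $\pi^{gh}_r$. Keep the old sequence of recorded spending. The new paths define a nonnegative flow $\psi$ that is exactly conserved. We bound the remaining terms of $J(\psi)$.

An unreplaced move has no overdraft, and $\sum_r\mathbb E_{\pi_r^{gh}}c_r\le B$. The overdraft term is therefore at most $2\eta/\varepsilon\le\delta$.

Relative entropy with respect to a product law is superadditive. So the divergences of the first marginals of the $\pi^{gh}_r$ from the $\lambda_{g,r}$ sum to at most $\log M_1$. The same holds for the second marginals and the $\nu_{h,r}$. By Pinsker's inequality, drawing the fresh values from $\lambda_g$ instead would change the sources by at most $\sqrt{2\eta\log M_1}\le\delta$ in total. Drawing them from $\nu_h$ would change the output by at most the same amount.

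Before the noise, the source of group $g$ is at most $\alpha_gP_g$. By Lemma 3(c), noise from $\lambda_g$ moves $P_g$ by at most $\delta$, and $\|P_g-p_g\|\le\delta$. The source term is therefore at most $3\delta$.

For the output, use the kernel that takes $(h,z)$, applies noise from $\nu_h$ to $z$, and forgets $h$. It sends the law of $(H,Z)$ to within $\delta$ of $\mu_\psi$. By Lemma 3(a),(c), it sends $Q^+$ to within $2\delta$ of $q$. Lemma 1(b),(c) then gives $\Gamma(\mu_\psi,q)\ge\Gamma^\star-8\delta$. Altogether,
$$J(\psi)\ge\Gamma^\star-12\delta.$$

*Step 4: truncate.* Fix $(g,h,r,e)$, and apply the noise first to relation $r$ alone. This does not change the law of the other relations and the recorded spending. Summing (3) over $a$ shows that the resulting flow on $e$ has a $\sigma^{gh}_r$-density $f$ with $0\le f\le M_2$.

The noise on the other relations turns $f$ into $Tf$, with $T$ as in Lemma 2. The lemma applies because $\eta\cdot2\log M_1\le1/8$. So $\psi^{gh}_r(\cdot,e)$ is within $4M_2e^{-\eta d/2}$, in $\|\cdot\|$, of a function whose density has degree $2d$.

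There are at most $N^4(L+1)^2$ indices $(g,h,r,e)$. Since $o_r\le B$, the objective $J$ is $(7/\varepsilon)$-Lipschitz in $\|\cdot\|$. Choose the least $d$ with
$$(7/\varepsilon)\,N^4(L+1)^2\cdot4M_2e^{-\eta d/2}\le\delta,$$
and put $D=2d$. Then
$$D=O(\eta^{-1}\log M_1)=O\big((\kappa+\log N)^2/\delta^4\big).$$
The truncated flow has objective at least $\Gamma^\star-13\delta$, and each of its components has norm at most $2$. $\square$

**Proof of Theorem 1.** The conclusions of Lemma 3 hold for all groups with probability at least $0.99$. Expand each flow density in its orthonormal basis. By (1), the coefficients of the flow in Proposition 4 lie in a box of side $N^{O(D)}$, to which we restrict.

Every sum over node states in $\Delta$ can be written as an expectation under a known product law: $\sigma_r^{gh}$, $\sigma_r^{gh}\otimes\nu_{h,r}$, or $\lambda_g$. The confusion is an expectation over two independent draws from the average of the $\nu_h$. On the box, every integrand is bounded by $N^{O(D)}$ and is $N^{O(D)}$-Lipschitz in the coefficients.

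By Hoeffding's inequality on a net of the box, $N^{O(D)}$ draws give an empirical objective $\hat J$ with $\sup|\hat J-J|\le\delta$, with probability at least $0.99$. Rounding the data to precision $N^{-O(D)}$ can be included in this error. The function $\hat J$ is a sum of minima of pairs of affine functions, so maximizing it is a linear program of size $N^{O(D)}$.

Let $\hat\varphi$ be a maximizer, let $\hat A=1-\hat J(\hat\varphi)$, and let $\hat K$ be the attack given by Proposition 3. Proposition 4 gives $\hat A\le A^\star(B)+14\delta$. By Proposition 3 and Lemma 1(a), every detector satisfies
$$\mathrm{AUC}(s;\hat K)\le1-J(\hat\varphi)+2\delta\le\hat A+3\delta\le A^\star(B)+17\delta.$$
This proves (b). Since $\hat K$ has budget $(1+\varepsilon)B$, it also gives $A^\star((1+\varepsilon)B)\le\hat A+3\delta$, which proves (a).

For classification error with fraud prior $\theta$, use $\Gamma(\mu,q)=\sum_z\min\{\theta\mu(z),(1-\theta)q(z)\}$. Thresholding the score in the proof of Lemma 1(a) shows that the minimax error is $\max_K\Gamma(PK,Q)$. Parts (b)–(d) of that lemma hold with Lipschitz constants $1$, and the rest of the proof is unchanged. $\square$

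**Proof of Corollary 1.** The guarantee in Theorem 1(a) is an interval, so the median of $O(\log(1/\gamma))$ runs fails with probability at most $\gamma$.

(a) By Lemma 1(a), $A_{\rm free}$ is one minus the confusion of the two feature marginals. By Lemma 1(b), polynomially many samples estimate it within $\varepsilon$. Subtract this estimate from $\hat A$.

(b) Estimate each profile with failure probability at most $1/(10m)$, and let $\hat c$ have the largest estimate. For every profile $c$,
$$A^\star_{\hat c}(B)\ge\hat A_{\hat c}-\varepsilon\ge\hat A_c-\varepsilon\ge A^\star_c((1+\varepsilon)B)-2\varepsilon.\qquad\square$$

**Proof of Proposition 1.** This is the usual birthday argument. Let $Q$ be uniform, and let $P$ be either uniform or uniform on a random half of $\mathcal X$. Then $A^\star$ equals $1/2$ or $3/4$. In both cases,
$$I(X_r;X_{-r})=H(X_r)+H(X_{-r})-H(X)\le\log2.$$
Among $m$ fraud samples, a repetition has probability at most $m^2/n^R$. Given no repetition, and averaging over the random half, the sample is a uniform sequence of distinct points in both cases. The two sample laws are therefore within total variation distance $m^2/n^R$. Telling them apart with probability $2/3$ requires $m^2/n^R\ge1/3$. $\square$
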